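# MAKING NON-MAXIMUM SUPPRESSION VERIFIABLE: A SHARP IOU THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certifying an object detector against object disappearance (OD) requires reasoning about Non-Maximum Suppression (NMS) over a whole region of network outputs. This paper determines how far the specification of NMS must be relaxed before that reasoning can be both exact and efficient. We consider all suppression rules for axis-aligned boxes with two guarantees: kept boxes have Intersection-over-Union (IoU) below $\eta$, and every confident candidate has IoU at least $\eta'$ with a kept box of no lower score. For fixed rational parameters, the boundary is $\eta^*=(3\eta-1)/(3-\eta)$. If $\eta'<\eta^*$, we construct a local rule for which OD over any hyperrectangle of coordinates and scores is decided exactly in time linear in the number of candidates, with a very large constant. If $\eta'>\eta^*$, this verification problem is coNP-hard for every rule, even when only scores vary. Unconditionally, a local rule exists if and only if $\eta'<\eta^*$.

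## 1 INTRODUCTION

Object detectors such as YOLO (Redmon et al., 2016) work in two stages. A network proposes thousands of scored boxes, and NMS removes the duplicates. A small input perturbation can change which boxes survive and make a correctly detected object vanish. A safety certificate for a detector must therefore cover both stages.

Liu et al. (2026) obtain such a certificate at practical scale. They enclose the network's outputs in a hyperrectangle with high probability, describe NMS by three axioms, and derive from these axioms a sufficient condition for safety on the hyperrectangle. Making such a test complete faces two obstacles:

1. **Long-Range Dependence**: A box survives if its suppressors are themselves suppressed, and this recursion can cross the entire image.
2. **Many Score Orders**: Overlapping score intervals allow exponentially many rankings.

Their axiomatic description suggests a question beyond the analysis of one algorithm. NMS is a design choice, and its users need its guarantees rather than its implementation. *Which guarantees can a suppression rule offer while remaining exactly verifiable?*

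We separate the two roles of the NMS threshold: a *separation* level $\eta$ forbids duplicates, and a *coverage* level $\eta'$ forbids discarding a candidate without a nearby replacement. Greedy NMS has $\eta'=\eta$. We prove that **verifiability has a sharp threshold at**

$$\eta^*=\frac{3\eta-1}{3-\eta}.$$

For fixed parameters and $n$ candidates, our contributions are the following:

- For $\eta'<\eta^*$, we construct a local rule and a sound and complete linear-time verifier for it on hyperrectangles (Theorem 1).
- For $\eta'>\eta^*$, we show that verification on hyperrectangles is coNP-hard for every rule meeting the specification, whether designed or learned (Theorem 2).
- We give an unconditional form of the threshold. With boxes and labels fixed, the unsafe score vectors of our rule form a union of polynomially many polyhedra. For $\eta'\ge\eta^*$, every rule needs $2^{n/3}$ convex pieces on some instances, and no rule is local (Theorem 3).

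For example, $\eta=0.7$ gives $\eta^*\approx0.478$. A verifiable rule can thus match the separation of greedy NMS at $0.7$ and its coverage at $0.45$. Coverage $0.5$ is out of reach unless $\mathrm P=\mathrm{NP}$.

**Remark 1.** *Our rule replaces only the post-processing stage and uses no randomness. Its constants are very large. The results locate the boundary of tractability, and we make no claim about practical running time or detection accuracy.*

## 2 RELATED WORK

**Verification of object detection.** Cohen et al. (2024) bound the IoU of one uncertain box. Brückner et al. (2026) verify anchor-based detectors in single-object settings and leave multi-object NMS to future work. Chiang et al. (2020) certify a smoothed detector. The closest work is Liu et al. (2026), whose safe-set test covers NMS but is only a sufficient condition. To our knowledge, no earlier work classifies suppression specifications by their verifiability.

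**Alternatives to greedy NMS.** Fast NMS (Bolya et al., 2019), MaxpoolNMS (Cai et al., 2019) and learned suppression (Hosang et al., 2017) avoid the sequential greedy pass, and are assessed empirically. Coverage can be lost entirely: on a chain of overlapping boxes with decreasing scores, Fast NMS keeps only the first. Our pooling step uses logarithmic cells like those of hashing-based NMS (Wang et al., 2020).

**Combinatorial techniques.** Chvátal & Lovász (1974) showed that every finite digraph has an independent set reaching all vertices within two steps. Erdős & Soukup (2007) extended this to finitely colorable digraphs. Our rule follows this two-pass scheme. Unrestricted two-step paths give coverage only $2\eta-1$, so we must also control the areas along each path. To do so locally, we use covers from the theory of asymptotic dimension (Gromov, 1993), a known tool in Borel combinatorics (Conley et al., 2023).

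Our hardness proof draws on the simulation of Boolean gates by matchings (Mayr & Subramanian, 1992), the hardness caused by ties in preferences (Manlove et al., 2002), and read-twice satisfiability (Hunt & Stearns, 1990). Geometric gap constructions in a similar spirit appear in clustering (Feder & Greene, 1988).

## 3 PRELIMINARIES

This section defines suppression rules and the OD threat.

### 3.1 SUPPRESSION RULES

A *box* is an axis-aligned rectangle $B$ of positive area $|B|$, and $\mathrm{IoU}(A,B)=|A\cap B|/|A\cup B|$. A network output consists of $n$ *candidates*. Candidate $i$ has a box $B_i$, a score $s_i\in[0,1]$ and a label.

Throughout, we fix rationals $0<\eta'\le\eta<1$, $\iota\in(0,1)$ and $\tau\in(0,1]$. A *constant* depends only on these.

**Definition 1** (Suppression Rule). An *$(\eta,\eta')$-rule* maps each output to a set of *kept* candidates such that:

(n1) every kept candidate has score at least $\iota$;

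(n2) if $s_i\ge\iota$, some kept $j$ (possibly $j=i$) has the same label, $s_j\ge s_i$ and $\mathrm{IoU}(B_i,B_j)\ge\eta'$;

(n3) distinct kept candidates with the same label have IoU below $\eta$.

For $\eta'=\eta$, these are the axioms of Liu et al. (2026).

A rule is *local* if there is a constant $\rho$ such that its decision on $i$ is determined by the candidates whose boxes lie in the $\rho$-fold concentric enlargement of $B_i$.

Let $J(\delta)=(1-\delta)/(1+\delta)$. This function is decreasing, $J(J(\delta))=\delta$, and $\eta^*=J(2J(\eta))<\eta$. We use three facts.

(F1) $1-\mathrm{IoU}$ is a metric (Levandowsky & Winter, 1971).

(F2) The IoU of two boxes is at most that of their projections on either axis. Indeed, if the widths are $w,w'$ and the intersection measures $x\times y$, the union has area at least $(w+w'-x)y$.

(F3) For $\delta\ge0$, rearranging shows that $\mathrm{IoU}(A,B)\ge J(\delta)$ if and only if $|A\cap B|\ge(1-\delta)(|A|+|B|)/2$.

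### 3.2 OBJECT DISAPPEARANCE

Let $B_{\rm gt}$ be a labeled ground-truth box. A box is *good* if its IoU with $B_{\rm gt}$ is at least $\tau$. *OD occurs* if no kept candidate has both the ground-truth label and a good box. We then call the output *unsafe*.

## 4 A FRAMEWORK FOR VERIFIABLE SUPPRESSION

We first state the verification target.

**Definition 2** (Exact OD Verification). A *hyperrectangle* $\mathcal Z$ gives each candidate a nonempty set of labels and closed rational intervals for its center coordinates, positive width, positive height and score. All of these vary independently. For a fixed rule, given $\mathcal Z$ and a rational $B_{\rm gt}$, decide whether $\mathcal Z$ contains no unsafe output.

Intervals for class probabilities enter only through the labels they permit.

Our rule (Algorithm 1) treats each label separately. Candidates are *ranked* by decreasing score, with ties going to the smaller index.

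**Part 1: Pooling.** Partition the space of boxes into small cells, and retain the best candidate in each. Cells whose boxes might conflict are adjacent in a fixed graph $G$.

**Part 2: Thinning.** A cell may drop a lower-ranked neighbor only if every cell that could suppress it would also cover that neighbor. The test uses a potential $T$, essentially the logarithm of area. A fixed function $\theta$ controls where dropping is allowed.

**Part 3: Selection.** Run greedy suppression on the remaining cells.

---

**Algorithm 1** Verifiable suppression for one label

**Require:** Candidates; the fixed objects $G,T,\theta$ of Section 5.
**Ensure:** Kept candidates satisfying (n1)–(n3).

1. Discard candidates with score below $\iota$. A cell is *occupied* if it contains a remaining candidate, and its *leader* is the highest-ranked one. ▷ Part 1
2. Rank occupied cells by their leaders. Write $b\to c$ if $b,c$ are adjacent occupied cells and $b$ outranks $c$. Put $r(b,c)=T(c)-T(b)$.
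3. In rank order, *drop* an occupied cell $c$ if some active $b\to c$ satisfies
$$r(b,c)>\theta(c)\quad\text{and}\quad r(a,b)\le r(b,c)\ \text{ for every active }a\to b.$$
Otherwise mark $c$ *active*. ▷ Part 2
4. In rank order, *select* an active cell $c$ if no selected $b$ has $b\to c$. ▷ Part 3
5. **return** the leaders of the selected cells.

---

## 5 A VERIFIABLE RULE BELOW THE THRESHOLD

In this section $\eta'<\eta^*$. The proofs are deferred to the Appendix.

### 5.1 POOLING (PART 1)

The threshold comes from a strengthening of the triangle inequality, valid when the middle box is not too large.

**Lemma 1** (Two-Step Coverage). *Let $\eta_0\in(0,1)$ and $q\ge1$. If $\mathrm{IoU}(A,B)\ge\eta_0$, $\mathrm{IoU}(B,C)\ge\eta_0$ and $|B|\le q(|A|+|C|)/2$, then $\mathrm{IoU}(A,C)\ge J((1+q)J(\eta_0))$.*

Choose a rational $\gamma\in(0,\eta/12)$ such that, with $q=1+\gamma$ and $\eta_0=\eta-12\gamma$,

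$$\eta_1:=J\big((1+q)J(\eta_0)\big)\ge\eta'+12\gamma.\tag{1}$$

This is possible because $\eta_1\to\eta^*$ as $\gamma\to0$. Note that $\eta_1\le\eta_0$.

An interval has *index* $(m,k)\in\mathbb Z^2$ if its length lies in $[q^m,q^{m+1})$ and its left endpoint lies in $[k\gamma q^m,(k+1)\gamma q^m)$. The representative of this index is $[k\gamma q^m,(k\gamma+1)q^m]$. A *cell* $c=(m_1,k_1,m_2,k_2)$ consists of the boxes whose two projections have these indices. Its representative $\hat c$ is the product of the two representative intervals.

Distinct cells $b,c$ are adjacent in $G$ if $\mathrm{IoU}(\hat b,\hat c)\ge\eta_0$. Distances between cells and balls of cells refer to $G$.

**Lemma 2** (Cell Geometry).

1. *Replacing two boxes by the representatives of their cells changes their IoU by at most $12\gamma$.*
2. *$G$ has bounded degree.*
3. *There are an integer-valued function $T$ on cells and a constant integer $L$ with $1\le|T(b)-T(c)|\le L$ for adjacent $b,c$. Moreover, $2T(b)\le T(a)+T(c)$ implies $|\hat b|\le q(|\hat a|+|\hat c|)/2$.*

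### 5.2 THINNING (PART 2)

If $\theta$ were identically zero, each decision in Part 2 would depend on cells of lower potential, and each decision in Part 3 on cells of higher potential. Both kinds of chain could run through arbitrarily many scales. We stop them with two systems of walls. The difficulty is that a wall which stops one kind of chain lets the other kind move freely.

**Lemma 3** (Walls). *Let $\mu=2L$. There are disjoint sets of cells $X_0,X_1$ and a constant $N$ with the following property. Fix $j\in\{0,1\}$ and $\sigma\in\{\pm1\}$. Suppose that in a sequence of distinct cells, each term $c$ with a successor $c'$ satisfies:*

(w1) *$\mathrm{dist}(c,c')\le\mu$;*

(w2) *the ball of radius $\mu$ about $c$ is not contained in $X_j$;*

(w3) *$\sigma T(c')>\sigma T(c)$, unless $\mathrm{dist}(c,X_{1-j})\le\mu$.*

*Then the sequence has at most $N$ terms. Membership in $X_0$ and $X_1$ is computable from $\hat c$ in polynomial time.*

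We set $\theta=+\infty$ on $X_0$, $\theta=-\infty$ on $X_1$, and $\theta=0$ elsewhere.

### 5.3 SELECTION (PART 3)

After thinning, greedy selection meets the specification and has only short dependencies.

**Proposition 1** (Validity). *Algorithm 1 is an $(\eta,\eta')$-rule.*

**Proposition 2** (Locality). *Whether a cell $c$ is selected depends only on which cells within distance $r_0=3N+3$ of $c$ are occupied, and on their relative ranking.*

**Remark 2.** *Call a candidate of score at least $\iota$ a peak if it outranks all others of its label that have IoU at least $\eta-24\gamma$ with it. A peak leads a cell with no incoming arc, so it is kept. If every candidate of score at least $\iota$ has IoU at least $\eta$ with a peak of its label, then Algorithm 1 and greedy NMS both return exactly the peaks.*

### 5.4 THE GUARANTEE FOR THE COMPLETE RULE

Combining the three parts gives our first main result.

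**Theorem 1** (Verifiability Below the Threshold). *If $\eta'<\eta^*$, then:*

1. *Algorithm 1 is a local $(\eta,\eta')$-rule computable in polynomial time.*
2. *Its exact OD verification problem is solvable in time $n\cdot\mathrm{poly}(\ell)$, where $\ell$ bounds the bit length of $B_{\rm gt}$ and of each candidate's description, including its index.*
3. *For any fixed boxes and labels, its unsafe score vectors form a union of $n^{O(1)}$ convex sets. Each is defined by at most $n$ strict or weak comparisons between two scores, or between a score and $\iota$.*

**Remark 3.** *Statement 2 applies to any enclosure of the network's outputs by a hyperrectangle. A sound enclosure gives a worst-case certificate for the modified pipeline. An enclosure of probability $1-\alpha$, such as the initial one of Liu et al. (2026), certifies OD probability at most $\alpha$. In both cases, the suppression stage adds no over-approximation.*

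## 6 LOWER BOUNDS FOR EVERY RULE

A rule has freedom only over ties and over pairs whose IoU lies in $[\eta',\eta)$. Above the threshold, we can build rich configurations containing no such pair. Their boxes correspond to the edges of a graph, and every rule must compute a greedy matching.

**Lemma 4** (Gap Embedding). *Let $\eta'>\eta^*$. Let $\Gamma$ be a bipartite graph of maximum degree at most three, with a root of degree one. In polynomial time we can construct:*

1. *a graph $\Gamma'$, obtained by replacing every edge of $\Gamma$ by a path of odd length and attaching a pendant edge $e^*$ at the root;*
2. *a rational box $B_e$ for each edge $e$ of $\Gamma'$, such that $\mathrm{IoU}(B_e,B_f)\ge\eta$ if $e,f$ share a vertex, and $\mathrm{IoU}(B_e,B_f)<\eta'$ otherwise;*
3. *a box $B_{\rm gt}$ for which $B_{e^*}$ is the only good box among the $B_e$.*

**Theorem 2** (Hardness Above the Threshold). *If $\eta'>\eta^*$, exact OD verification is coNP-hard for every $(\eta,\eta')$-rule. This holds with one label, fixed boxes, and uncertainty only in the scores. One reduction works for all rules.*

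Since $\eta>\eta^*$, this includes greedy NMS. The next result needs no complexity assumption and also covers the boundary case.

**Theorem 3** (Unconditional Obstruction). *If $\eta'\ge\eta^*$, no $(\eta,\eta')$-rule is local. Moreover, for every $k\ge1$ there are $n=3k$ boxes with one label, and a ground truth, such that for every $(\eta,\eta')$-rule the unsafe score vectors are not a union of fewer than $2^{n/3}$ convex sets.*

## 7 CONCLUSION

We identified $(3\eta-1)/(3-\eta)$ as the limit of the coverage that an efficiently and exactly verifiable suppression rule can offer, assuming $\mathrm P\ne\mathrm{NP}$. Below it, one explicit rule is local and verifiable in linear time. Above it, the specification itself forces hardness. The same value is, unconditionally, the threshold for locality and for polynomial-size convex decompositions of the unsafe score set.

**Limitations and Future Directions:** Practical constants, and the accuracy of such rules on real detectors, remain to be studied. The lower bounds use the exact score comparison in (n2) and score gaps that shrink with $n$. They do not cover specifications with a fixed score tolerance, or methods that rescore or merge boxes. At $\eta'=\eta^*$ we prove nonlocality but leave the complexity of verification open.

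# A APPENDIX

The proofs are arranged as follows:

- **Sections B–C**: Box geometry and walls (Lemmas 1–3).
- **Section D**: Validity and locality (Propositions 1 and 2).
- **Section E**: The exact verifier (Theorem 1).
- **Sections F–H**: Lower bounds (Lemma 4, Theorems 2 and 3).

# B THE PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Put $\delta=J(\eta_0)$. By inclusion–exclusion inside $B$ and (F3),

$$|A\cap C|\ge|A\cap B|+|B\cap C|-|B|\ge(1-\delta)\frac{|A|+|C|}{2}-\delta|B|\ge\big(1-(1+q)\delta\big)\frac{|A|+|C|}{2}.$$

Apply (F3) again. $\square$

*Proof of Lemma 2.* **Statement 1.** Translate and rescale the axes so that $\hat c=[0,1]^2$. Each box of $c$ then contains $[\gamma,1]^2$ and lies in $[0,1+2\gamma]^2$. Its IoU with $\hat c$ is at least $(1-\gamma)^2/(1+2\gamma)^2\ge1-6\gamma$. Now use (F1).

**Statement 2.** Let $\Lambda=\lceil\log_q(1/\eta_0)\rceil$. Consider adjacent cells and one axis, with representative lengths $q^m,q^{m'}$ and left endpoints $x,x'$. By (F2),

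$$|m-m'|\le\Lambda,\qquad|x-x'|<\max(q^m,q^{m'}).\tag{2}$$

Since $x'$ is a multiple of $\gamma q^{m'}$, only boundedly many neighbors are possible.

**Statement 3.** Take an integer $C>\max(\Lambda,1/\gamma)$, and color each cell by its four indices modulo $C$. By (2), adjacent cells of equal color would have equal $m$, and then equal $k$, on both axes. So the coloring is proper. Number the colors $0,\dots,\chi-1$, where $\chi=C^4$, and set

$$h(c)=m_1+m_2,\qquad T(c)=\chi h(c)+\mathrm{color}(c),\qquad L=\chi(2\Lambda+1).$$

Adjacent cells have potentials that are distinct modulo $\chi$ and differ by at most $L$.

If $2T(b)\le T(a)+T(c)$, then $\chi(2h(b)-h(a)-h(c))<2\chi$, so $2h(b)\le h(a)+h(c)+1$. As $|\hat b|=q^{h(b)}$, we get $|\hat b|\le\sqrt{q|\hat a||\hat c|}\le q(|\hat a|+|\hat c|)/2$. $\square$

# C THE PROOF OF LEMMA 3

We begin with a covering lemma.

**Lemma 5.** *For each integer $R\ge1$ there are families $\mathcal U_0,\dots,\mathcal U_{15}$ of sets of cells such that the sets have uniformly bounded size, distinct sets of one family are at distance greater than $R$, and every ball of radius $R$ lies in one of the sets.*

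*Proof.* Put $M=3R\Lambda$. On one axis, give the representative interval of length $q^m$ and left endpoint $x$ the *address* $(u,v)$, where

$$u=\lfloor m/M\rfloor,\qquad v=\lfloor x/D_u\rfloor,\qquad D_u=3Rq^{(u+2)M}.$$

At most $M(3Rq^{2M}/\gamma+1)$ indices share an address. A *block* consists of the cells with given addresses on both axes. Sort the blocks into 16 families by the parities of their four address numbers.

Two distinct blocks of one family have different addresses on some axis. If their $u$ differ, their indices $m$ differ by more than $3R\Lambda$. By (2), their distance exceeds $3R$.

Otherwise their left endpoints differ by more than $D_u$. Along a path of at most $3R$ edges from either block, every length on this axis is below $q^{(u+2)M}$. By (2), the left endpoint moves by less than $D_u$. Again the distance exceeds $3R$.

Finally, replace each block by its $R$-neighborhood. Sizes stay bounded because $G$ has bounded degree. $\square$

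*Proof of Lemma 3.* Put $E=\mu L$, so that cells within distance $\mu$ have potentials within $E$. Apply Lemma 5 with $R=96E\mu$. For $p\in\mathbb Z$, let

$$Y_p=\{c:6pE\le T(c)<6pE+3E\}\cap\bigcup\mathcal U_{p\bmod16}.$$

The *type* of $p$ is $\lfloor p/16\rfloor\bmod2$. Let $X_j$ be the union of the $Y_p$ of type $j$. Membership is tested by computing $T(c)$ and the addresses of the cells within distance $R$ of $c$.

We may assume $\sigma=1$. Indeed, replacing $T$ by $3E-1-T$ reindexes the slabs by $p\mapsto-p$. This preserves the only property of the indexing used below: types alternate in runs of 16, and each run uses all 16 families.

Define *layer $p$* by $6pE-2E\le T<6pE+4E$. The layers partition the cells. Call a term of the sequence *free* if it is within distance $\mu$ of $X_{1-j}$. Such a term is within $\mu$ of some $Y_p$ of type $1-j$. Its potential is then in $[6pE-E,6pE+4E)$, so it lies in layer $p$.

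**Step One: The sequence never moves to a lower layer.** After a term that is not free, $T$ increases. After a free term in layer $p$, the potential is still at least $6pE-2E$. Also, no layer is skipped, since each step changes $T$ by at most $E$.

**Step Two: Each layer contains boundedly many terms.** Within layer $p$, at most $6E$ consecutive terms are not free, because $T$ increases along them. Successive free terms in this layer are therefore within distance $(6E+1)\mu$.

Each of them is within $\mu$ of a set of $\mathcal U_{p\bmod16}$. Since $(6E+3)\mu\le R$, it is always the same set. The $\mu$-neighborhood of that set has size at most a constant $K$, and the terms are distinct. So the layer contains at most $(K+1)(6E+1)$ terms.

**Step Three: At most 48 layers are visited.** Otherwise the sequence passes from below to above a full run of 16 layers of type $j$. No term in this run is free, so the run contains at most $96E$ terms. These terms and their $\mu$-balls lie in one ball of radius $R$, hence in a set of some family $\mathcal U_f$.

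Let $p$ be the layer of the run that uses $\mathcal U_f$. The first term with $T\ge6pE+E$ has $T<6pE+2E$. Its $\mu$-ball therefore lies in $Y_p\subseteq X_j$. This term has a successor, which contradicts (w2).

Thus $N=48(K+1)(6E+1)$ suffices. $\square$

# D THE PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Axiom (n1) is immediate. Selected cells are nonadjacent, so their leaders have IoU below $\eta_0+12\gamma=\eta$ by Lemma 2. This is (n3).

For (n2), take a candidate of score at least $\iota$ in a cell $c$. We find a selected cell $a$, ranked at least as high as $c$, with $\mathrm{IoU}(\hat a,\hat c)\ge\eta_1$.

- If $c$ is active, either it is selected or some selected $a$ has $a\to c$.
- If $c$ is dropped by a cell $b$ that is selected, take $a=b$.
- If $c$ is dropped by a cell $b$ that is not selected, some selected $a$ has $a\to b$. Since $a$ is active, $r(a,b)\le r(b,c)$, that is, $2T(b)\le T(a)+T(c)$. Lemmas 2 and 1 give $\mathrm{IoU}(\hat a,\hat c)\ge\eta_1$.

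The leader of $a$ has no lower score than the candidate. Their IoU is at least $\eta_1-12\gamma\ge\eta'$ by (1). $\square$

*Proof of Proposition 2.* **Thinning has short dependencies.** Say that $c$ *consults* each $b\to c$ with $r(b,c)>\theta(c)$. For such $b$, it also consults each $a\to b$ with $r(a,b)>r(b,c)$. Whether $c$ is active is determined by the ranked occupied cells within distance two and by the activity of the consulted cells.

In a sequence where each cell consults the next, each cell is outranked by its successor, so the cells are distinct. Condition (w1) holds because $\mu\ge2$. Cells of $X_0$ consult nothing, which gives (w2) with $j=0$. A cell with $\theta=0$ consults only cells of smaller potential, which gives (w3) with $\sigma=-1$. By Lemma 3, the sequence has at most $N$ terms. A recursive evaluation of the activity of $c$ thus reads only data within distance $2N+2$.

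**Selection has short dependencies.** Line 3 of Algorithm 1 implies:

> $(\ast)$ If $b\to c$ are both active and $r(b,c)>\theta(c)$, some active $a\to b$ has $r(a,b)>r(b,c)$.

Let $b\to c$ be active. Suppose that the $\mu$-ball about $c$ lies in $X_1$, or that this ball avoids $X_0$ and $r(b,c)>0$. In either case $\theta<r(b,c)$ throughout the ball. We can then apply $(\ast)$ to $b\to c$, to the arc it produces, and so on, $\mu+1=2L+1$ times. This gives $2L+2$ strictly increasing integers in $[-L,L]$, which is impossible.

Hence the ball does not lie in $X_1$. If it avoids $X_0$, then $T(b)>T(c)$, because adjacent potentials differ. Every chain $c_0\leftarrow c_1\leftarrow\cdots$ of active cells therefore satisfies Lemma 3 with $j=1$ and $\sigma=1$, and has at most $N$ terms.

A recursive evaluation of whether $c$ is selected needs only ranks and activities within distance $N+1$. In total it reads only data within distance $3N+3$. $\square$

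# E THE PROOF OF THEOREM 1

**Statement 1.** Validity is Proposition 1. By (2), all boxes in cells within distance $r_0$ of the cell of $B_i$ lie in a constant enlargement of $B_i$. Proposition 2 then gives locality. Cells, adjacency, $T$ and $\theta$ are all computable in polynomial time.

**Statement 2.** Occupied cells and leaders now refer to the ground-truth label.

*Step One: Patterns.* A good box meets $B_{\rm gt}$, and by (F2) its sides are within a factor $1/\tau$ of those of $B_{\rm gt}$. We can therefore list a constant number of cells containing all good boxes. Let $W$ be their $r_0$-neighborhood, which has constant size.

The *pattern* of an output is the list $(c_1,f_1),\dots,(c_k,f_k)$ of the occupied cells of $W$ in rank order, where the flag $f_t$ records whether the leader of $c_t$ is good. By Proposition 2, running Parts 2 and 3 on the pattern alone tells us whether OD occurs. There are constantly many patterns. It suffices to decide whether a given one occurs in $\mathcal Z$.

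*Step Two: Eliminating the geometry.* Let $O_i$ be the set of pairs $(c,f)$, with $c\in W$, that candidate $i$ can realize with the ground-truth label. Say that $i$ *escapes* if it can take another label, or a box in no cell of $W$. The geometric conditions are first-order formulas over the reals of fixed size, with rational parameters of $O(\ell)$ bits. By quantifier elimination, they can be evaluated in time $\mathrm{poly}(\ell)$.

Give candidate $i$ with score $s$ the *key* $(s,-i)$. Keys are ordered lexicographically, so a larger key means a higher rank. Let $\underline z_i$ be the lowest key that $\mathcal Z$ allows for $i$. Put $z_0=+\infty$ and $z_{k+1}=(\iota,-\infty)$.

Define $\pi(i)=0$ if $i$ escapes. Otherwise let $\pi(i)$ be the least $t$ such that $c_t$ appears in $O_i$, or $k+1$ if there is none. We claim that the pattern occurs if and only if there are distinct candidates $i_1,\dots,i_k$, with $(c_t,f_t)\in O_{i_t}$ and allowed keys $z_t$, such that

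$$z_1>\dots>z_k>z_{k+1},\qquad\underline z_i<z_{\pi(i)}\ \text{ for all }i\notin\{i_1,\dots,i_k\}.\tag{3}$$

For necessity, take the actual leaders. Any other candidate that cannot escape either has score below $\iota$, or is outranked by the leader of some $c_t$ with $t\ge\pi(i)$.

For sufficiency, place the leaders as prescribed, and give every other candidate its lowest key. Let it escape if $\pi(i)=0$, and place it in $c_{\pi(i)}$ if $1\le\pi(i)\le k$. If $\pi(i)=k+1$, its score is below $\iota$.

*Step Three: Finding the leaders.* Group the candidates by $\pi$. In each group, call the $k+1$ candidates with the largest $\underline z_i$ *special*, or all of them if the group is smaller. Enumerate the constantly many ways of specifying which positions $t$ are filled by special candidates, and by which ones.

For each such choice, the largest $\underline z_i$ among the non-leaders of a group, if there are any, belongs to a known special candidate. The second condition of (3) thus becomes a fixed strict lower bound on each $z_t$, together with a direct check for group $k+1$.

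Fill the positions in order, starting from $A_0=\{+\infty\}$. Given $i_1,\dots,i_t$, let $A_t$ be the set of allowed keys of $i_t$ that exceed its lower bound and $z_{k+1}$, and lie below some element of $A_{t-1}$. This set corresponds to an interval of scores and is computed with $O(1)$ comparisons. A full choice of leaders satisfies (3) for some keys exactly when $A_k\ne\emptyset$.

Let $A_t^\downarrow$ be the set of all keys below some element of $A_t$. Sets of this form are totally ordered by inclusion, and enlarging $A_t^\downarrow$ can only enlarge the later sets $A_{t'}$.

At a position not assigned to a special candidate, consider the unused non-special candidates $i$ with $(c_t,f_t)\in O_i$ that give $A_t\neq\emptyset$. Branch over the $k$ of them with the largest $A_t^\downarrow$, or over all if there are fewer. This search is complete. If a solution uses some other candidate here, one of these $k$ is not used at any later position, and substituting it gives another solution.

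The search tree has constant size, and each node takes $O(n)$ comparisons. This proves Statement 2.

**Statement 3.** With boxes and labels fixed, each candidate either escapes or realizes exactly one pair. Fix an unsafe pattern and one of at most $n^k$ admissible lists of leaders. Condition (3), with actual keys in place of $\underline z_i$, describes exactly the score vectors producing that pattern and those leaders. It consists of at most $n$ comparisons. Take the union over all choices. $\square$

# F THE PROOF OF LEMMA 4

**Step One: Boxes for lattice edges.** Choose a rational $d\in(0,1]$ with

$$\frac1{1+2d}>\eta,\qquad\frac{1-d}{1+3d}<\eta'.\tag{4}$$

If $\eta<1/3$, take $d=1$. Otherwise take $d$ slightly below $(1-\eta)/(2\eta)$, the value at which the two fractions equal $\eta$ and $\eta^*$.

Assign to $p\in\mathbb Z^2$ the square $dp+[0,1]^2$. Assign to each unit lattice edge the union of the squares of its endpoints, which is a box of area $1+d$. Boxes of edges with a common endpoint share a unit square, so their IoU is at least $1/(1+2d)$.

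Now take two vertex-disjoint edges that are not opposite sides of a unit lattice square. Their boxes intersect in area at most $1-d$:

- For collinear edges, the overlap along their line is at most $1-d$.
- For parallel, noncollinear edges that are shifted along their direction, the overlaps are at most $1$ along that direction and $1-d$ across it.
- Parallel edges that are not shifted are at least two lattice units apart, so the area is at most $(1+d)\max(0,1-2d)\le1-d$.
- For perpendicular edges, both overlaps are at most $1$. One is at most $1-d$, since otherwise the edges would share an endpoint.

Their IoU is thus at most $(1-d)/(1+3d)<\eta'$.

**Step Two: Drawing the graph.** Let $M$ be a large even constant, fixed below. Number the vertices of $\Gamma$ by $v=1,2,\dots$, with the root last, and its edges by $e=1,2,\dots$. Place $v$ at $(3vM+o_v,0)$, where $o_v\in\{0,1\}$ is its side of the bipartition. Reserve for $v$ the columns $3vM-M$, $3vM+o_v$ and $3vM+M$, one for each incident edge. The root uses its left column.

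Route edge $e$ from one endpoint along row $0$ to its reserved column, up to row $eM$, across to the column reserved at the other endpoint, down to row $0$, and along that row to the endpoint. Its length is odd because the endpoints have opposite parity. Let $e^*$ be the unit edge to the right of the root.

Routes meet only at common endpoints and at perpendicular crossings. Used rows and columns are at least $M-1$ apart, so no two drawn edges are opposite sides of a unit square. In $\Gamma'$, a crossing point counts as two distinct vertices, one on each route.

**Step Three: Separating the crossings.** Put $\lambda=\eta(1+2d)<1$, and choose an integer $H>1/d$ with $\lambda^{H-1/d}<\eta'$. At each crossing, shrink the box of every edge of the horizontal segment at lattice distance $k<H$ from the crossing to height $\lambda^{H-k}$, about its center line.

Take $M$ sufficiently large compared with $H+1/d$. Then the modified stretches are disjoint, and a modified box meets only boxes of the two segments through its crossing.

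Consecutive boxes of the horizontal segment have height ratio at least $\lambda$, so their IoU is at least $\lambda/(1+2d)=\eta$. Nonconsecutive ones have IoU at most $(1-d)/(1+3d)$ by (F2). A box of the horizontal segment that overlaps a box of the vertical segment has $k<1/d$. The ratio of their areas, and hence their IoU, is then below $\eta'$. This proves the second item of the lemma.

**Step Four: The ground truth.** Let $B_{\rm gt}$ be the rightmost fraction $\tau$ of $B_{e^*}$, with full height. Its IoU with $B_{e^*}$ is $\tau$. Modified boxes are disjoint from it. Any other box $B$ has area $1+d$ and does not extend as far to the right, so

$$\mathrm{IoU}(B,B_{\rm gt})\le\frac{|B\cap B_{\rm gt}|}{|B|}<\frac{|B_{\rm gt}|}{1+d}=\tau.\qquad\square$$

# G THE PROOF OF THEOREM 2

Given a CNF formula, we construct a hyperrectangle that contains an unsafe output exactly when the formula is satisfiable. We may assume that the formula and its clauses are nonempty and that every variable occurs with both signs.

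**Step One: A formula with paired inputs.** For each occurrence $o$ of a literal, introduce Boolean inputs $p_o,q_o$ subject to $q_o=\neg p_o$. Define

$$\Phi=\bigwedge_{\text{clauses }C}\Big(\bigvee_{o\in C}p_o\Big)\ \wedge\bigwedge_{\text{variables }x}\Big[\Big(\bigwedge_{o\text{ of }x}q_o\Big)\vee\Big(\bigwedge_{o\text{ of }\neg x}q_o\Big)\Big].$$

The first part asks for a chosen occurrence in every clause, where $o$ is chosen if $p_o$ is true. The second says that no variable has chosen occurrences of both signs. So $\Phi$ is satisfiable exactly when the CNF formula is. Each $p_o$ and each $q_o$ appears once in $\Phi$.

Write $\neg\Phi$ as a tree of NOR gates with one or two children, using

$$u\wedge v=\mathrm{NOR}(\neg u,\neg v),\qquad u\vee v=\neg\,\mathrm{NOR}(u,v),$$

where negation is a unary NOR. The root has one child, and all leaves have odd depth. For each $o$, add a vertex $z_o$ adjacent to the leaves $p_o$ and $q_o$. The resulting graph $\Gamma$ is bipartite with maximum degree at most three.

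Apply Lemma 4. Let $e_o,e_o'$ be the two edges of $\Gamma'$ at $z_o$. Removing all $z_o$ and the pendant edge $e^*$ leaves a rooted tree. Because all subdividing paths have odd length, this tree arises from the original by inserting unary NOR gates in pairs. It still computes $\neg\Phi$, with the two neighbors of $z_o$ as the inputs $p_o,q_o$.

**Step Two: The scores.** All scores lie in $(\iota,1)$. Give the tree edges fixed scores that strictly increase with depth, and give $e^*$ a lower score than all of them. Give each $e_o'$ a fixed score above those of the tree edges. Let the score of $e_o$ range over an interval that also lies above the tree scores and contains the score of $e_o'$ in its interior. This defines $\mathcal Z$.

**Step Three: Every rule evaluates the formula.** Fix an output in $\mathcal Z$ and any $(\eta,\eta')$-rule. By Lemma 4 and (n3), the kept edges form a matching. By (n2), each edge that is not kept shares a vertex with a kept edge of no lower score.

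It follows that exactly one of $e_o,e_o'$ is kept, and that it is the higher-scored one if their scores differ. As the output ranges over $\mathcal Z$, all combinations of these choices occur.

Call a tree vertex *true* if no kept edge joins it to a child or to a vertex $z_o$. Exactly one of the two neighbors of each $z_o$ is true. Now consider an internal vertex $v$.

- If all children of $v$ are false, each is already matched. No edge from $v$ to a child is kept, so $v$ is true.
- If a child $u$ is true, then $uv$ is kept or touches a kept edge of no lower score. No other edge at $u$ is kept. The edge from $v$ to its parent, or $e^*$ if $v$ is the root, has a lower score. So an edge from $v$ to a child is kept, and $v$ is false.

Thus each vertex is the NOR of its children, and the root has value $\neg\Phi$. By the same two properties, $e^*$ is kept exactly when the root is true. Since $B_{e^*}$ is the only good box, OD occurs exactly when $\Phi$ is true.

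Therefore $\mathcal Z$ contains no unsafe output if and only if the CNF formula is unsatisfiable. $\square$

# H THE PROOF OF THEOREM 3

**Step One: A chain with a strict gap.** Put $\delta=J(\eta)$, and let $\epsilon>0$ be small. Place boxes $B_1,\dots,B_{2k}$ of height $1$ and widths $w_j=1-\epsilon j^2$ from left to right in one row. Let $B_j$ and $B_{j+1}$ overlap in length $(1-\delta)(w_j+w_{j+1})/2$, so that their IoU is $\eta$. As $\epsilon\to0$, the boxes tend to unit squares spaced by $\delta$.

The widths are strictly concave in $j$. Hence $B_{j-1}$ and $B_{j+1}$ either have IoU zero or overlap in length

$$(1-\delta)\frac{w_{j-1}+w_{j+1}}2-\delta w_j<(1-2\delta)\frac{w_{j-1}+w_{j+1}}2.$$

In the latter case, (F3) shows that their IoU is below $J(2\delta)=\eta^*\le\eta'$. For boxes at least three positions apart, the limiting IoU is at most $\max(0,J(3\delta))<\eta'$. So for small $\epsilon$, all nonconsecutive pairs have IoU below $\eta'$.

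Let $B_{\rm gt}$ be the rightmost fraction $\tau$ of $B_{2k}$. The other boxes are larger than $B_{2k}$ and do not contain $B_{\rm gt}$. As in Section F, only $B_{2k}$ is good.

**Step Two: Many unsafe points.** Put two candidates at each odd position and one at each even position, so that $n=3k$. Choose

$$\min(1,2\iota)>\sigma_1>\dots>\sigma_{2k}>\iota.$$

Give the candidate at each even position $j$ the score $\sigma_j$. At each odd position $j$, give one candidate the score $\sigma_j$ and the other the score $0$. This yields $2^k$ score vectors. For each of them, induction along the chain using (n1)–(n3) shows that every rule keeps exactly the positively scored candidates at the odd positions. All $2^k$ vectors are therefore unsafe.

**Step Three: Their midpoints are safe.** At the midpoint of two distinct such vectors, some odd position $j$ has both scores equal to $\sigma_j/2<\iota$. Then (n1) and (n2) force position $j+1$ to be kept. By (n3), nothing is kept at position $j+2$, so position $j+3$ is kept, and so on up to $2k$. The midpoint is safe.

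A convex set of unsafe vectors thus contains at most one of the $2^k$ points, which proves the bound $2^{n/3}$.

**Step Four: Nonlocality.** Take any of the $2^k$ vectors and set both scores at position $1$ to zero. By the argument of Step Three, the decision on $B_{2k}$ changes. For any $\rho$, the box $B_1$ lies outside the $\rho$-fold enlargement of $B_{2k}$ when $k$ is large and $\epsilon$ is small. Hence no rule is local. $\square$
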